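# Provably Violation-Optimal Algorithm for Stationary MDPs with Peak Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a peak Constrained Markov Decision Process (PCMDP) with unknown dynamics must violate the constraints in some episodes. This paper asks how many, when the dynamics are the same at every epoch. With $S$ states, $A$ actions and $H$ epochs, existing arguments give $O(SA\min\{S,H\})$. We propose an algorithm with deterministic policies that has $O(SA\log T\log(SAH\log T))$ violating episodes in expectation, where $T=KH$ and $K$ is the number of episodes. Its regret is $\tilde O(H\sqrt{SAK})$ for large $K$. The constraint limits may depend on the epoch, and the initial states may be arbitrary. In this model, over a wide range of parameters, every algorithm has $\Omega(SA\log K\log H)$ violating episodes. In that range the two bounds match up to a constant when $H\ge S^{\Omega(1)}$. We also show that a single Q-table cannot achieve this: with two actions and $\log S\ll H\ll S/\log S$, an agent that stores $o(S^2)$ bits has $\Omega(SH)$ violating episodes.

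## 1 Introduction

A transmitter may not exceed its power limit in any time slot, and a machine may not miss any deadline. Requirements that must hold at every epoch with probability 1 are called peak constraints. Bai, Aggarwal and Gattami (2020) studied them in episodic reinforcement learning. They add a penalty to the reward and run Q-learning with a single table. For the deterministic policies that their algorithm plays, they state regret of order $T^{1/2+\phi}$ and violation of order $T^{1-\phi}$, for $\phi\in(0,1/2)$.

Their model lets the transition law change with the epoch. In both of their applications, energy harvesting and scheduling, it does not change. One observed transition then carries information about all $H$ epochs. The safe actions still depend on the epoch, since a battery that lasts five more steps may not last six. The agent therefore faces $SAH$ questions of safety and $S^2A$ possible transitions, but only $SA$ unknown distributions. We ask which of these numbers governs the violations, and whether the answer changes when the agent keeps only one table.

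**Contributions:** We show that the answer is $SA$, times two logarithms (Theorem 1). The new ingredient is a rule for acting in a state that is already known to be unsafe. The agent discards the same fraction of the samples of every state-action pair, until some action looks safe again. This rule is compatible with regret whose leading term is optimal up to logarithms (Theorem 2). Both logarithms in the violation bound are necessary, even for an agent that ignores rewards (Theorem 3 and Corollary 1). For an agent with a single table and two actions, the answer is instead $\Theta(SH)$ (Theorem 4).

## 2 Related Work

**Peak and Step-wise Constraints:** Castellano et al. (2021) learn a barrier function that marks unsafe state-action pairs. In the episodic setting, this idea gives at most $SAH$ violating episodes (Lemma 1). Xiong et al. (2023) and Zuo et al. (2026) compute candidate safe actions from the observed successors. They allow noisy costs and epoch-dependent dynamics. Their violation bounds contain a term $S^2AH^2$, which charges an episode for each newly observed transition. With stationary dynamics, that argument counts $S^2A$ episodes. When no candidate action is left, both algorithms maximize reward. Our improvement comes from acting differently in those states.

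**Regret Bounds for Reinforcement Learning:** Without constraints, the minimax regret for stationary dynamics is $\tilde\Theta(H\sqrt{SAK})$ for large $K$ (Azar et al., 2017; Domingues et al., 2021). We borrow two tools from this literature. The union bound over doubling schedules in Lemma 3 is the profile technique of Zhang et al. (2024). They apply it to epoch-dependent dynamics, where different epochs have independent samples. Here the same samples serve all epochs, and Lemma 4 replaces that independence. Our planner uses the $1/n$ bonus and the quasi-optimism argument of Lee and Oh (2025).

**Model-free Learning:** Strehl et al. (2006) and Jin et al. (2018) call an algorithm model-free if it uses asymptotically less space than the transition model. With a generative model, Chen et al. (2026) show that such algorithms match model-based sample complexity, up to logarithms, in discounted and average-reward MDPs. Theorem 4 shows that this equivalence fails for online constraint violations. Its proof uses the standard entropy argument for the one-way index problem (see Kremer et al., 1999).

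## 3 Problem Formulation and Assumption

The state space $\mathcal S$ has size $S$, and the action space $\mathcal A$ has size $A$. We write $z=(s,a)$ for a state-action pair. At every epoch $h\in[H]$, playing $z$ yields a next state with law $\mathbb P_z$. It also reveals the deterministic reward $r(z)\in[0,1]$ and the constraint values $f_1(z),\dots,f_I(z)\in[-1,1]$. The agent does not know $\mathbb P$, $r$ or $f_i$ in advance.

A pair $z$ is *admissible* at epoch $h$ if
$$f_i(z)\ge\theta_{i,h}\qquad\text{for all } i\in[I],$$
where the limits $\theta_{i,h}$ are known. Taking $\theta\equiv0$ gives the constraints of Bai et al. (2020). Other choices express time-of-day power caps or terminal conditions.

Every state is *safe* at epoch $H+1$. A pair is safe at epoch $h$ if it is admissible at $h$ and all its possible successors are safe at $h+1$. A state is safe at $h$ if one of its pairs is. For a safe state, $V_h^*(s)$ is the largest expected total reward of a policy that plays only safe pairs. The expected total reward of a policy $\pi$ is $V_h^\pi(s)$.

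**Assumption 1 (Feasibility).** The initial state $s_1^k$ of every episode $k$ is safe at epoch 1.

As in Jin et al. (2018), the initial states are otherwise arbitrary and may depend on earlier episodes. Let $\mathrm{Viol}(K)$ be the number of episodes, among the first $K$, in which an inadmissible pair is played. For policies $\pi^1,\dots,\pi^K$, let
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

The following baseline is the finite-horizon form of barrier learning.

**Lemma 1.** An agent that stores $SAH$ bits can guarantee $\mathrm{Viol}(K)\le SAH$.

*Proof.* Keep one mark for each triple $(h,s,a)$, and play an unmarked action whenever there is one. Mark the triple just played if it was inadmissible, or if all actions of the next state are marked at the next epoch. By induction, safe triples are never marked. In a violating episode, consider the first step that meets one of the two conditions. Its state had an unmarked action, either by Assumption 1 or because the previous step met neither condition. So a new triple is marked. ∎

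## 4 Proposed Algorithm

Put
$$J=\lceil\log_2(2T)\rceil,\qquad N=SAJ,\qquad \kappa=\log(3SAHJ),\qquad \ell=\log(5S^2AJT),$$
and $\lambda=\min\{(HS)^{-2},\sqrt{N\ell/K}\}$. Note that $1\le\kappa\le\ell$.

The successors observed at a pair $z$ are pooled over all epochs and cut into consecutive *blocks* of sizes $2,4,8,\dots$. The *level* $j_z\le J$ is the number of blocks completed before the current episode. If $j_z\ge1$, we use only the last completed block, and split it into two halves of size $n_z=2^{j_z-1}$.

- The first half consists of the *safety samples* $y_{z,1},\dots,y_{z,n_z}$. Sample $y_{z,t}$ has *stamp* $t/n_z$.
- The second half consists of the *value samples*. Their empirical law is $\hat{\mathbb P}_z$.

Define a safety index by $U_{H+1}\equiv\infty$, $U_h(s)=\max_aU_h(s,a)$, and
$$
U_h(z)=\begin{cases}
\infty & \text{if } j_z=0,\\
0 & \text{if } j_z\ge1 \text{ and } z \text{ is inadmissible at } h,\\
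\min_{t\le n_z}\max\{t/n_z,\ U_{h+1}(y_{z,t})\} & \text{otherwise.}
\end{cases}\tag{1}
$$
Thus $U_h(z)>u$ means that $z$ looks safe at epoch $h$ when only the samples with stamp at most $u$ are kept.

**Algorithm 1: Rollback Value Iteration.** In each episode:

1. Compute $U$ from Eq. (1), and set $\mathcal A_h(s)=\arg\max_aU_h(s,a)$.
2. Set $b_z=\min\{1,\ell/(\lambda n_z)\}$, with $b_z=1$ at level 0.
3. Set $W_{H+1}=0$. For $h=H,\dots,1$, compute
$$Q_h(z)=\min\{1,\ r(z)/H+\hat{\mathbb P}_zW_{h+1}+b_z\},\qquad W_h(s)=\max_{a\in\mathcal A_h(s)}Q_h(s,a),$$
with $Q_h(z)=1$ at level 0.
4. Play $\pi_h(s)\in\arg\max_{a\in\mathcal A_h(s)}Q_h(s,a)$, breaking ties in a fixed order.

Line 1 is responsible for safety. If some actions look safe on all the safety samples, it keeps exactly those. Otherwise it keeps the actions that look safe after the smallest rollback. Lines 2 to 4 maximize an optimistic reward among the kept actions.

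Only the first occurrence of each successor matters in Eq. (1). The algorithm therefore stores $O(S^2A\log T)$ bits, besides the observed values of $r$ and $f_i$.

**Lemma 2.** Fix the levels.

(a) Every pair or state that is safe at epoch $h$ has $U_h=\infty$.

(b) Whether $U_h\le u$ at a given pair or state is determined by the safety samples with stamp at most $u$. Whether $U_h<u$ is determined by those with stamp less than $u$.

*Proof.* Use backward induction on $h$. Every sample of a safe pair is a safe state, which gives (a). For an admissible pair of positive level, $U_h(z)\le u$ holds exactly when some $t$ has $t/n_z\le u$ and $U_{h+1}(y_{z,t})\le u$. The same is true with strict inequalities. The other two cases of Eq. (1) do not depend on the samples. This gives (b). ∎

## 5 Violation and Regret Analysis

There are two dependencies to handle. The levels depend on the data, and $U_{h+1}$ depends on the very samples that are used to compute $U_h$. Lemmas 3 and 4 treat these in turn.

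For each pair $z$, draw in advance an infinite independent sequence with law $\mathbb P_z$, and let the visits to $z$ read it in order. Then $U$ and $\hat{\mathbb P}$ are defined for every level vector $\mathbf j=(j_z)\in\{0,\dots,J\}^{\mathcal S\times\mathcal A}$, whether or not it occurs. Let $\mathbf j^k$ be the level vector of episode $k$. A *selection* is a set of triples $(z,\mathbf j,h)$ with $j_z\ge1$ whose blocks $(z,j_z)$ are distinct.

**Lemma 3.** Suppose that random variables $G_z(\mathbf j,h)$ satisfy
$$\mathbf E\exp\Big(\sum_{(z,\mathbf j,h)\in\Sigma}G_z(\mathbf j,h)\Big)\le1\tag{2}$$
for every fixed selection $\Sigma$. Let $G^*_{z,j}$ be the maximum of $0$ and all $G_z(\mathbf j^k,h)$ with $h\in[H]$, $k\in[K]$ and $j_z^k=j$. Then
$$\mathbf E\sum_z\sum_{j=1}^JG^*_{z,j}\le2N\kappa.$$

*Proof.* List the pairs in the order in which they complete blocks. The list has length at most $N$, so there are at most $(SA+1)^N$ possible lists. The prefixes of a list determine at most $N+1$ level vectors, which include every $\mathbf j^k$.

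The sum of the $G^*_{z,j}$ is a sum over a selection. For each of the $N$ blocks, this selection picks either nothing, or one of these vectors and an epoch. It therefore belongs to a fixed family of size at most
$$(SA+1)^N\big((N+1)H+1\big)^N\le(6S^2A^2JH)^N\le e^{2N\kappa}.$$
By Jensen's inequality and Eq. (2), the expected maximum over this family is at most the logarithm of its size. ∎

The next quantity measures the chance that one step takes the index from above $u$ to at most $u$, averaged over $u$:
$$\Lambda_z(\mathbf j,h)=n_z\int_0^1\mathbf 1\{U_h(z)>u\}\ \mathbb P_z\{y:U_{h+1}(y)\le u\}\,du.$$

**Lemma 4.** The variables $G=\Lambda/2-1$ satisfy Eq. (2). Consequently, with $\Lambda^*$ defined in the same way as $G^*$,
$$\mathbf E\sum_{z,j}\Lambda^*_{z,j}\le6N\kappa.$$

*Proof.* Fix a selection. Reveal the safety samples of all $N$ blocks one at a time, in increasing order of stamp, with ties broken in a fixed order.

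Consider a selected triple $(z,\mathbf j,h)$. Write $n=n_z$, and compute $U$ with the levels $\mathbf j$. For $t\in[n]$, put
$$\chi_t=\mathbf 1\{U_h(z)>(t-1)/n\},\qquad D_t=\{y:U_{h+1}(y)<t/n\},$$
$$p_t=\chi_t\,\mathbb P_z(D_t),\qquad \zeta_t=\chi_t\,\mathbf 1\{y_{z,t}\in D_t\}.$$
On the interval $[(t-1)/n,t/n)$, the integrand of $\Lambda$ is at most $p_t$. Hence $\Lambda\le\sum_tp_t$.

If $\zeta_t=1$, then Eq. (1) gives $U_h(z)\le t/n$, and all later $\chi_{t'}$ vanish. Hence $\sum_t\zeta_t\le1$. Together,
$$\Lambda/2-1\le\sum_t(p_t/2-\zeta_t).\tag{3}$$

By Lemma 2(b), both $\chi_t$ and $D_t$ are known before $y_{z,t}$ is revealed. Given the samples revealed so far, $\zeta_t$ is therefore Bernoulli with mean $p_t$. The conditional mean of $e^{p_t/2-\zeta_t}$ is
$$e^{p_t/2}\big(1-(1-e^{-1})p_t\big)\le1.$$
The selected blocks are distinct, so each revealed sample contributes at most one such factor. The running product of all the factors is thus a supermartingale. With Eq. (3), this proves Eq. (2).

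Finally, $\Lambda^*_{z,j}\le2+2G^*_{z,j}$, and Lemma 3 bounds the expected sum by $2N+4N\kappa\le6N\kappa$. ∎

A violation requires the index to fall from $\infty$ to $0$, and so to cross every $u\in[0,1]$. Combining this with Lemma 4 gives the main result.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$\mathbf E\,\mathrm{Viol}(K)\le26\,SAJ\log(3SAHJ),\qquad J=\lceil\log_2(2KH)\rceil.$$
The same bound holds for every agent that chooses its actions from the sets $\mathcal A_h(s)$ of line 1.

*Proof.* See Appendix A. ∎

**Remark 1.** Line 1 can be placed in front of any reward-learning method. The factor $SA$ is necessary for $K\ge SA$, even with $\theta\equiv0$ and a fixed initial state. To see this, let the first step lead to one of $\Theta(S)$ equally likely states, each with a single unknown admissible action.

The next theorem shows that the restriction in line 1 preserves the leading term of the regret.

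**Theorem 2.** Under Assumption 1, Algorithm 1 satisfies
$$\mathbf E\,\mathrm{Regret}(K)=O\big(H\sqrt{SAKJ\ell}+H^3S^3AJ\ell\big).$$

*Proof.* See Appendix B. ∎

**Remark 2.** Epoch-dependent dynamics are covered by adding the epoch to the state. The cumulative violation of Bai et al. (2020) is at most $IH\cdot\mathrm{Viol}(K)$. Deterministic policies therefore achieve $\tilde O(\sqrt K)$ regret and polylogarithmic violation together in their model, at least when the agent may store transitions.

## 6 Lower Bounds

In this section the rewards are zero. The agent may randomize, and it is told the constraint functions and the whole sequence of initial states in advance. All instances satisfy Assumption 1.

**Theorem 3.** Let $A\ge2$, and let $m,g$ be positive integers with
$$Am2^g\le H,\qquad 2m(A+2g)\le S,\qquad SAg2^m\le K.$$
For every agent there is an instance on which $\mathbf E\,\mathrm{Viol}(K)\ge SAmg/144$.

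*Proof.* See Appendix C. ∎

**Corollary 1.** Let $L=\min\{S,H\}$. Suppose that $2\le A\le L^{1/4}$ and $(SAH)^2\le K\le2^{L^{1/4}}$. Then the minimax value of $\mathbf E\,\mathrm{Viol}(K)$ is $\Omega(SA\log K\log H)$ and $O(SA\log K\log(SH))$. If also $H\ge S^\alpha$ for a fixed $\alpha>0$, it is
$$\Theta(SA\log K\log H).$$

*Proof.* Take $m=\lfloor\frac12\log_2K\rfloor$ and $g=\lfloor\frac12\log_2H\rfloor$. Both are at most $L^{1/4}/2$. Hence $Am2^g\le\sqrt{LH}\le H$, $2m(A+2g)\le2\sqrt L\le S$, and $SAg2^m\le SAH\sqrt K\le K$. Theorem 3 gives the lower bound. In this range $J=O(\log K)$ and $\kappa=O(\log(SH))$, so Theorem 1 gives the upper bound. ∎

We now restrict the memory. An *$M$-bit agent* carries only $M$ bits from one episode to the next. It knows the episode number, and it has fresh random bits and unlimited working space within each episode.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $S$. Let $A=2$, $C\log S\le H\le cS/\log S$ and $K\ge HS^2$. For every $M$-bit agent with $M\le cS^2$, there is an instance on which
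$$\mathbf E\,\mathrm{Viol}(K)\ge cSH.$$
The instance has one constraint, which is active only at epoch $H$.

*Proof.* See Appendix D. ∎

**Remark 3.** By Lemma 1, the minimax number of violating episodes is $\Theta(SH)$ for every memory size from $2SH$ to $cS^2$ bits. For example, take $A=2$, $H=\lceil\sqrt S\rceil$ and $K=S^4$. The best agent with one Q-table of polylogarithmic precision has $\Theta(S^{3/2})$ violating episodes. The best unrestricted agent has $\Theta(S\log^2S)$.

## 7 Conclusion

With stationary dynamics, peak constraints can be learned with $\tilde O(SA)$ violating episodes and near-optimal regret. The violation bound is tight up to a constant in the long-horizon range of Corollary 1, and a single Q-table cannot attain it.

Theorems 3 and 4 use epoch-dependent limits and changing initial states. With constant limits and a fixed initial state, our results determine the count only up to logarithmic factors and give no memory lower bound. We also leave open the gap between $\log H$ and $\log(SH)$ for short horizons, and the dependence on $A$ in Theorem 4.

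## Appendix A. Proof of Theorem 1

Call an episode *irregular* if it plays a pair of level 0 or completes a block. Such an episode draws the first sample of some pair or the last sample of some block. There are at most $SA+N\le2N$ irregular episodes.

Call a step *counted* if its pair $z$ has level $j\ge1$ and the sample it draws belongs to block $j+1$. This is known before the sample is drawn. Each $(z,j)$ has at most $2^{j+1}=4n_z$ counted steps. In a regular episode, every step is counted.

For the step at epoch $h$ of episode $k$, with pair $z_h$ and next state $s_{h+1}$, let
$$Y_h^k=\int_0^1\mathbf 1\{U_h(z_h)>u\ge U_{h+1}(s_{h+1})\}\,du.$$
The action belongs to $\mathcal A_h(s_h)$, so $U_h(z_h)=U_h(s_h)$. By Lemma 2(a), $U_1(s_1)=\infty$. If a regular episode violates a constraint at epoch $h$, then $U_h(s_h)=0$. Every $u\in[0,1]$ is then crossed at some step, so the variables $Y^k$ of that episode sum to at least 1. Therefore
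$$\mathrm{Viol}(K)\le2N+\sum_{\text{counted steps}}Y_h^k.$$

At a counted step, the function $U$ is determined by the history, and the next state has law $\mathbb P_z$. The conditional mean of $Y_h^k$ is thus $\Lambda_z(\mathbf j^k,h)/n_z$. Summing over counted steps and applying Lemma 4,
$$\mathbf E\,\mathrm{Viol}(K)\le2N+4\,\mathbf E\sum_{z,j}\Lambda^*_{z,j}\le26N\kappa.\qquad∎$$

## Appendix B. Proof of Theorem 2

Divide the rewards by $H$, so that all value functions lie in $[0,1]$. Let $\psi(x)=2x-x^2$. For $v:\mathcal S\to[0,1]$ we have $\mathbb P_z\psi(v)=\psi(\mathbb P_zv)-\mathrm{Var}_z(v)$. Since $\psi$ is increasing on $[0,1]$,
$$\mathrm{Var}_z(v)\le\psi(x)-\mathbb P_z\psi(v)\qquad\text{whenever }\ \mathbb P_zv\le x\le1.\tag{4}$$

### B.1 Concentration

Let $v$ be a fixed function with range in an interval of length 1, and let $\mu\in(0,1]$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives, for a fixed block,
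$$\mathbf E\exp\big(\pm\mu n_z(\hat{\mathbb P}_z-\mathbb P_z)v-\mu^2n_z\mathrm{Var}_z(v)\big)\le1.\tag{5}$$
So for either sign, with probability at least $1-e^{-\ell}$,
$$\pm(\hat{\mathbb P}_z-\mathbb P_z)v\le\mu\,\mathrm{Var}_z(v)+\ell/(\mu n_z).\tag{6}$$

Extend $V_h^*$ by zero to unsafe states, and put $F_h=V_h^*-\lambda\psi(V_h^*)$. The map $x\mapsto x-\lambda\psi(x)$ is 1-Lipschitz on $[0,1]$, so $\mathrm{Var}_z(F_h)\le\mathrm{Var}_z(V_h^*)$.

For every block, apply Eq. (6) in two ways:

- to each $F_{h+1}$, with the minus sign and $\mu=\lambda$;
- to the indicator of each state, with both signs and $\mu\in\{S\lambda,1/H\}$.

The total failure probability is at most $N(H+4S)e^{-\ell}\le1/K$. Call an episode *good* if these inequalities hold for the blocks it uses. This is determined at its start. The other episodes contribute at most 1 to the expected normalized regret.

In a good episode, every pair with $b_z<1$ has $\ell/n_z=\lambda b_z$, and hence
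$$\|\hat{\mathbb P}_z-\mathbb P_z\|_1\le S\lambda+b_z,\qquad|\hat{\mathbb P}_z(y)-\mathbb P_z(y)|\le\mathbb P_z(y)/H+H\lambda b_z.\tag{7}$$

### B.2 Bounding the Regret of a Good Episode

We first show by backward induction that $W_h\ge F_h$ on safe states. Let $z=(s,a)$ be an optimal safe pair. By Lemma 2(a), $a\in\mathcal A_h(s)$. If $Q_h(z)=1$, there is nothing to prove. Otherwise $b_z<1$, and $\hat{\mathbb P}_z$ is supported on safe states. Eqs. (6) and (4) give
$$Q_h(z)\ge r(z)+\hat{\mathbb P}_zF_{h+1}+b_z\ge r(z)+\mathbb P_zF_{h+1}-\lambda\mathrm{Var}_z(V^*_{h+1})\ge F_h(s).$$
In particular,
$$V_1^*(s_1)\le W_1(s_1)+\lambda.\tag{8}$$

Let $\pi$ be the policy of the episode, and define
$$\sigma_h(z)=Q_h(z)-r(z)-\mathbb P_zW_{h+1},\qquad B_h(s)=\mathbf E^\pi\Big[\sum_{h'\ge h}b_{z_{h'}}\,\Big|\,s_h=s\Big].$$
Then $\sigma_h\le1$ and $W_1(s_1)-V_1^\pi(s_1)=\mathbf E^\pi\sum_h\sigma_h(z_h)$.

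Let $\bar V$ be the optimal value function of the true MDP restricted to the action sets $\mathcal A_h(s)$. It depends only on the levels and the safety samples. The first part of Eq. (7) gives
$$Q_h(z)\ge\min\{1,\ r(z)+\mathbb P_zW_{h+1}-S\lambda\},\qquad\sigma_h(z)\le2b_z+S\lambda.$$
Both inequalities hold trivially when $b_z=1$. By induction,
$$\bar V_h-HS\lambda\le W_h\le V_h^\pi+2B_h+HS\lambda.$$
Since $V^\pi\le\bar V$, it follows that $|W_h-\bar V_h|\le\min\{1,2B_h\}+HS\lambda$.

Apply the second part of Eq. (7) to the first of these two terms, and the first part to the second. For $b_z<1$, using $\lambda\le(HS)^{-2}$, we get
$$
\begin{aligned}
(\hat{\mathbb P}_z-\mathbb P_z)(W_{h+1}-\bar V_{h+1})
&\le\tfrac2H\mathbb P_zB_{h+1}+2HS\lambda b_z+HS^2\lambda^2\\
&\le\tfrac2H\mathbb P_zB_{h+1}+2b_z+\lambda/H.
\end{aligned}\tag{9}
$$

Now put
$$G_z(\mathbf j,h)=\lambda n_z(\hat{\mathbb P}_z-\mathbb P_z)\bar V_{h+1}-\lambda^2n_z\mathrm{Var}_z(\bar V_{h+1}),$$
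$$c_h(z)=\min\Big\{1,\ \frac{\ell+\max\{0,G_z(\mathbf j,h)\}}{\lambda n_z}\Big\},$$
with $c_h(z)=1$ at level 0. Then $c_h(z)\ge b_z$, and
$$\sigma_h(z)\le3c_h(z)+\lambda\mathrm{Var}_z(\bar V_{h+1})+\tfrac2H\mathbb P_zB_{h+1}+\lambda/H.$$
This follows from Eq. (9) if $c_h(z)<1$, and from $\sigma_h\le1$ otherwise.

Along $\pi$ we have $\mathbb P_{z_h}\bar V_{h+1}\le\bar V_h(s_h)$. By Eq. (4), the expected variances telescope to at most 1. Also, $\mathbf E^\pi\sum_h\mathbb P_{z_h}B_{h+1}\le HB_1(s_1)$. With Eq. (8), we obtain
$$V_1^*(s_1)-V_1^\pi(s_1)\le3\lambda+5\,\mathbf E^\pi\sum_hc_h(z_h).\tag{10}$$

### B.3 Summing over Episodes

Given all safety samples, the variables $G$ in a fixed selection depend on disjoint sets of value samples. Eq. (5) therefore implies Eq. (2), and Lemma 3 applies.

Use the classification of steps from Appendix A. Irregular episodes contribute at most $2NH$ to the sum of $c_h(z_h)$. Counted steps contribute at most $\sum_{z,j}4(\ell+G^*_{z,j})/\lambda$, whose expectation is at most $12N\ell/\lambda$. Summing Eq. (10) and restoring the factor $H$,
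$$\mathbf E\,\mathrm{Regret}(K)\le H\big(1+3\lambda K+10NH+60N\ell/\lambda\big).$$
Substituting $\lambda$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Any pattern of admissibility can be realized with $I=H$. Set $f_i(z)=0$ if $z$ is to be admissible at epoch $i$, and $f_i(z)=-1$ otherwise. Set $\theta_{i,h}=0$ for $h=i$, and $\theta_{i,h}=-1$ otherwise.

### C.1 The Instance

The actions are $0,1,\dots,A-1$. There are $n=\lfloor S/2\rfloor$ decision states and one absorbing state. There are also start states $e_{j,a}$ and outcome states $v_{j,l,\beta}$, for $j\in[m]$, $a\in[A-1]$, $l\in[g]$ and $\beta\in\{0,1\}$. This uses at most $S$ states, and any others are unreachable. Draw independent uniform bits $X(x,a,j,l)$, where $x$ ranges over the decision states.

The transitions are as follows.

- Action 0 stays in place at start states and decision states.
- Any other action at a start state leads to a uniform decision state.
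- Action $a\ge1$ at decision state $x$ draws a *signal*. It equals $(j,l)$ with probability $2^{-j-2}/g$, and is empty with the remaining probability. Signal $(j,l)$ leads to $v_{j,l,X(x,a,j,l)}$. The empty signal leads to the absorbing state.
- Outcome states lead to the absorbing state.

Starting at epoch 2, lay out consecutive windows of $2^g$ epochs, one for each $(j,a)$. They end by epoch $H-1$. Label the epochs of each window by the strings in $\{0,1\}^g$. The only restrictions are the following.

- At $e_{j,a}$, the agent must play 1 at the epoch just before window $(j,a)$, and 0 at other epochs.
- At a decision state in window $(j,a)$, it must play $a$ or 0. At the last epoch of the window, it must play $a$.
- State $v_{j,l,\beta}$ has no admissible action at epoch $h+1$ if $h$ lies in a window $(j,\cdot)$ and bit $l$ of its label equals $\beta$.

These restrictions do not depend on $X$. Every start state $e_{j,a}$ is safe, because the agent can leave $x$ at the epoch whose label is the complement of $(X(x,a,j,l))_{l\le g}$.

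### C.2 Counting the Violations

Phase $(j,a)$ consists of $ng2^j$ episodes from $e_{j,a}$. Run the phases in increasing order of $j$. They use at most $SAg2^m\le K$ episodes. Draw the decision state and signal of every episode in advance, independently of $X$. Each episode reads at most one bit of $X$.

Call an episode of phase $(j,a)$ *critical* if its signal is $(j,l)$ for some $l$, and no earlier episode of a phase $(\cdot,a)$ drew the same decision state and signal. There are at most $2ng2^j$ such earlier episodes. So the episode is critical with probability at least
$$2^{-j-2}\Big(1-2ng2^j\cdot\frac{2^{-j-2}}{gn}\Big)=2^{-j-3}.$$
The number $Z$ of critical episodes therefore satisfies $\mathbf EZ\ge(A-1)mng/8$.

Associate with each critical episode its bit $X(x,a,j,l)$. These bits are distinct. If such a bit was read earlier, it was read in a phase $(\cdot,a')$ with $a'\ne a$, and that episode violated a restriction. Hence at most $\mathrm{Viol}(K)$ critical episodes have a bit that was already read.

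In every other critical episode, the bit remains uniform until the agent leaves the decision state. Either the agent violates a restriction by then, or it plays $a$ in window $(j,a)$. In the second case, it enters a forbidden outcome state with probability $1/2$. Thus
$$\mathbf E\,\mathrm{Viol}(K)\ge\tfrac12\big(\mathbf EZ-\mathbf E\,\mathrm{Viol}(K)\big).$$
This gives $\mathbf E\,\mathrm{Viol}(K)\ge(A-1)mng/24\ge SAmg/144$ on average over $X$, and hence for some $X$. ∎

## Appendix D. Proof of Theorem 4

### D.1 The Instance

Let $n=2^d$ be the largest power of two that is at most $S/6$, and let $m=H-d-3$. For $C$ large, $m\ge H/2$. Draw a uniform binary matrix $X$, indexed by $[n]\times\{0,1\}^d$, and independent uniform strings $q_1,\dots,q_m\in\{0,1\}^d$.

There are three special states. The states *free* and *dead* are absorbing, and *goal* leads to *dead*. The only constraint is that the state at epoch $H$ is *free* or *goal*. The other states are as follows.

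- **Entry states** form a path $e_1\to\dots\to e_m$. State $e_m$ leads to a uniform decision state.
- **Decision states** are indexed by $x\in[n]$. Action $a$ draws a uniform $w\in\{0,1\}^d$. It leads to *free* if $a=X(x,w)$, and to $y_w$ otherwise.
- **Tree states** $y_w$ are indexed by binary strings $w$ of length $l\in[d]$. Action 1 leads to $u(l,w_l,2-l)$. Action 0 deletes the last bit of $w$, or leads to *dead* if $l=1$.
- **Line states** $u(l,\beta,t)$ have $l\in[d]$, $\beta\in\{0,1\}$ and $2-d\le t\le m$. Action 0 increases $t$ by one, or leads to *dead* if $t=m$. Action 1 leads to *goal* if $t\ge1$ and bit $l$ of $q_t$ differs from $\beta$. Otherwise it leads to *dead*.

There are at most $3n+m+2dH+3$ states, which is at most $S$ for $c$ small.

An episode that starts at $e_k$ can visit $u(l,\beta,t)$ only at epoch $H-1+t-k$. This has two consequences. First, the episode does not depend on $q_t$ for $t>k+1$. Second, it can be at *goal* at epoch $H$ only by leaving a line at $t=k$.

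From $y_w$ with $w\in\{0,1\}^d$, the constraint can therefore be met exactly when $w\ne q_k$. So at decision state $x$, action $X(x,q_k)$ is safe, and $e_k$ is safe as well. The other action causes a violation with probability at least $1/n$.

### D.2 Counting the Violations

For each even $k\le m$, in increasing order, run a phase of $n^2/16$ episodes from $e_k$. This uses at most $HS^2$ episodes. Choose $c$ small enough that $M\le n^2/16$.

Fix an episode of phase $k$, and let $x$ be its decision state. Let $Y$ consist of:

- the memory at the start of the phase;
- the strings $q_t$ for $t\ne k$, and the agent's random bits in the phase;
- the draws $(x',w')$ of the earlier episodes of the phase, with the bits $X(x',w')$.

The phase so far can be simulated from $(Y,q_k)$. Hence the action at $x$ is a function of $(Y,x,q_k)$. Earlier phases do not depend on $q_k$, so $(x,q_k)$ is uniform and independent of $(X,Y)$.

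The memory and the bits $X(x',w')$ make up at most $n^2/8$ bits. The rest of $Y$ is independent of $X$. Writing $\mathsf H$ for entropy in bits, subadditivity gives
$$\mathsf H\big(X(x,q_k)\mid Y,x,q_k\big)=\frac1{n^2}\sum_{x',w}\mathsf H\big(X(x',w)\mid Y\big)\ge\frac{\mathsf H(X\mid Y)}{n^2}\ge\frac78.$$
The binary entropy of $1/4$ is less than $7/8$. By Fano's inequality, the action differs from $X(x,q_k)$ with probability at least $1/4$. The episode therefore violates the constraint with probability at least $1/(4n)$.

Summing over episodes,
$$\mathbf E\,\mathrm{Viol}(K)\ge\Big\lfloor\frac m2\Big\rfloor\cdot\frac{n^2}{16}\cdot\frac1{4n}=\Omega(SH).$$
This holds on average over $(X,q)$, and hence for some instance. ∎
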